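\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,booktabs,tabularx,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}

\title{Why Do Rankings Beat Signs?\\ A Birthday Proof of Whole-Cell Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One ranking of a batch of antipodal queries can locate a gradient direction despite an unknown even term in the objective. Pan, Xia, and Chan proved that if the relative shell variation of this term is at most $c\eps/\sqrt d$, then $\widetilde O(d+\sqrt{d/\eps})$ random queries confine every consistent direction to within angle $\eps$ of the gradient. Their proof handles two sampling regimes, using order-statistic spacings in one and martingale concentration in the other, and needs a third argument for large angles. We prove the full theorem in about a page, with explicit constants and without these cases. The informative comparisons are collisions in a birthday problem on the plane, and one product formula bounds the probability that no collision occurs. A separate short argument removes all logarithmic factors in $d$ and $1/\eps$. With the known lower bound, this gives the one-round complexity $\Theta(d+\sqrt{d/\eps})$.
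\end{abstract}

\section{Introduction}\label{sec:intro}

An optimizer that sees only comparisons must infer its descent direction from the order of the points it evaluates. Suppose it submits $n$ antipodal pairs in $\R^d$ and receives one ranking. If it compares only the two points of each pair, angular accuracy $\eps$ costs $\Theta(d/\eps)$ evaluations. \citet{pan2026} showed that comparisons between pairs lower this cost to $\widetilde O(d+\sqrt{d/\eps})$, provided the even part of the objective varies little on the query sphere. Their main result, the whole-cell localization theorem, gives this accuracy for all consistent directions at once.

The difficulty is dependence. The square root arises because $n$ points generate about $n^2$ comparisons, and these comparisons share points. The original proof extracts a matching of independent comparisons. It constructs and analyzes this matching in one way when $n\eps$ is small and in another when $n\eps$ is large.

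We ask whether the matching is needed, and find that it is not. We fix about $1/\eps$ pairs of boxes in a plane so that any pair with both boxes occupied supplies a useful comparison. When the sample size is Poisson, the boxes are independent, and the failure probability is a product that can be bounded for all $n$ and $\eps$ together.

The paper makes two contributions.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item We give a short proof of whole-cell localization, with explicit constants and a smaller logarithmic factor (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire proof and invokes no result of \citet{pan2026}. Their extension to bounded odd errors follows in a few lines (Corollary~\ref{cor:robust}).
\item We remove the remaining logarithm, which closes the gap to their lower bound (Theorem~\ref{thm:sharp}). This refinement is not used in the proof of Theorem~\ref{thm:main}.
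\end{enumerate}

\section{Problem Setup and Ranking Constraints}\label{sec:model}

The model and the two consistency sets in this section are those of \citet{pan2026}.

\subsection{Objective and Feedback}

The objective near the recovery center is
\[
f(x)=b+g^\top x+E(x),\qquad g\ne0,
\]
where $E$ is an unknown differentiable even function with $E(0)=0$. The target is $u=g/\norm g$. For a radius $a>0$, draw independent uniform $W_1,\ldots,W_n\in\Sph^{d-1}$ and put $x_i=aW_i$. The oracle ranks the $2n$ endpoints $\pm x_i$. For signs $\sigma,\zeta$, write $(i,\sigma)\preceq(j,\zeta)$ when $f(\sigma x_i)\le f(\zeta x_j)$. The \emph{relative shell variation} is
\[
\tau=\sup_{\norm w=\norm{w'}=1}\frac{|E(aw)-E(aw')|}{a\norm g}.
\]
We write $\cB(u,\eps)$ for the unit vectors within angle $\eps$ of $u$.

\subsection{Consistency Sets and Forced Comparisons}

\begin{definition}[Reverse]
The set $\cC_{\rm rev}$ consists of the unit vectors $v$ such that $\sigma v^\top x_i\le\zeta v^\top x_j$ whenever both $(i,\sigma)\preceq(j,\zeta)$ and $(j,-\zeta)\preceq(i,-\sigma)$.
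\end{definition}
Taking $i=j$ gives the within-pair sign constraints, which \citet{pan2026} list separately under the name Mirror.

\begin{definition}[Full]
The set $\cC$ consists of the unit vectors $v$ for which some $z\in\R^n$ satisfies $\sigma v^\top x_i+z_i\le\zeta v^\top x_j+z_j$ whenever $(i,\sigma)\preceq(j,\zeta)$.
\end{definition}

Neither definition uses $\tau$. The objective enters the proof only through the following observation of \citet{pan2026}, which we verify in Appendix~\ref{app:forced}.

\begin{proposition}[Validity and forced comparisons]\label{prop:forced}
Always $u\in\cC\subseteq\cC_{\rm rev}$. If $u^\top(W_j-W_i)>\tau$, then $v^\top(W_j-W_i)\ge0$ for every $v\in\cC_{\rm rev}$.
\end{proposition}

\section{Why Rankings Beat Signs}\label{sec:results}

\subsection{Localization from Box Collisions}

\begin{theorem}[Whole-cell localization]\label{thm:main}
Let $d\ge3$, $0<\eps\le1$, and $0<\delta<1$. Fix an instance with $\tau\le\eps/(7\sqrt d)$, and suppose
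\begin{equation}\label{eq:count}
n\ge1000\bigl(L+\sqrt{L/\eps}\bigr),\qquad L=d\log(9\sqrt d)+\log(1/\delta).
\end{equation}
Then $\Prob\{u\in\cC\subseteq\cC_{\rm rev}\subseteq\cB(u,\eps)\}\ge1-\delta$.
\end{theorem}

\citet[Section~3.1]{pan2026} obtain the same conclusion for $d\ge3$, $\eps\le1/10$, and $\delta\le1/4$ under the conditions
\[
\tau\le c\eps/\sqrt d,\qquad n\ge C\bigl(L_\eps+\sqrt{L_\eps/\eps}\bigr),\qquad L_\eps=d\log(C\sqrt d/\eps)+\log(C/\delta),
\]
for some absolute constants $c,C$. With $c=1/7$ and $C=1000$ we have $L_\eps\ge L$, so Theorem~\ref{thm:main} implies their statement in full.

\paragraph{Where the square root comes from.}
Every candidate is obtained by tilting $u$ toward a unit vector $w\perp u$. Scale the queries by $\sqrt d$, and suppose that one query is ahead of another by about $\eps$ along $u$ but behind it by at least $1$ along $w$. A tilt much larger than $\eps$ reverses their order. This one comparison therefore excludes all such tilts toward $w$, including obtuse ones.

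To find it, we place $K\asymp1/\eps$ pairs of boxes in the plane of $u$ and $w$. In a Poisson sample each box receives at least $\lambda\asymp n\eps$ points on average. The probability that no pair is fully occupied is at most
\[
\bigl(1-(1-e^{-\lambda})^2\bigr)^K\le\exp\Bigl(-\frac{K\lambda^2}{2(1+\lambda)}\Bigr).
\]
The exponent has order $n^2/(n+1/\eps)$. It exceeds the cost $L$ of a union bound over $w$ once $n$ is a large multiple of $L+\sqrt{L/\eps}$. Table~\ref{tab:compare} shows which steps of the original proof this replaces.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of whole-cell localization.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & \citet[Appendix~B]{pan2026} & Appendix~\ref{app:main}\\
\midrule
Query law & Two-sided density bounds, quantile transform, Paley--Zygmund & One lower bound on a planar density\\
Small $n\eps$ & Exponential representation of spacings, Chernoff bounds & One product over pairs of boxes\\
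Large $n\eps$ & Block matching, multinomial moments, martingale concentration & No separate argument\\
Obtuse angles & A further witness construction & No separate argument\\
Uniformity & Net of the sphere, with mesh of order $\eps/\sqrt d$ & Net of the equator, with mesh independent of $\eps$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The Sharp One-Round Rate}

The factor $\log d$ in \eqref{eq:count} comes from the net. Appendix~\ref{app:sharp} removes it by taking the union bound over the extreme rays of a cone.

\begin{theorem}[Localization without logarithmic loss]\label{thm:sharp}
There is an absolute constant $C$ such that Theorem~\ref{thm:main} holds with \eqref{eq:count} replaced by
\[
n\ge C\bigl(L_0+\sqrt{L_0/\eps}\bigr),\qquad L_0=d+\log(1/\delta).
\]
\end{theorem}

\paragraph{Optimality.}
For $d\ge3$ and $\eps\le1/10$, \citet[Appendix~C]{pan2026} show that a one-round procedure needs $\Omega(d+\sqrt{d/\eps})$ endpoints to reach accuracy $\eps$ with probability $3/4$ on every objective $u^\top x+\norm x^2/2$. These objectives have $\tau=0$. The one-round endpoint complexity on the class $\tau\le\eps/(7\sqrt d)$ is therefore $\Theta(d+\sqrt{d/\eps})$.

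\subsection{Localization with Bounded Odd Errors}

In the shared-error model of \citet[Section~3.3]{pan2026}, the oracle ranks the scores $e_i\pm(u^\top W_i+o_i)$, where $|o_i|\le\rho$ and $|e_i-e_j|\le\tilde\tau$. A unit vector $v$ lies in $\cC_\rho$ if some scores $z_i\pm(v^\top W_i+b_i)$ with $|b_i|\le\rho$ weakly respect that ranking. The event used for Theorem~\ref{thm:main} also gives their guarantee for this model, after rescaling $\eps$ (Appendix~\ref{app:robust}).

\begin{corollary}[Shared-error localization]\label{cor:robust}
Take $d,\eps,\delta,n$ as in Theorem~\ref{thm:main}. If $\tilde\tau+2\rho\le\eps/(7\sqrt d)$, then $u\in\cC_\rho\subseteq\cB(u,2\eps)$ with probability at least $1-\delta$.
\end{corollary}

\section{Related Work}\label{sec:related}

\paragraph{Direction recovery from orderings.}
The proof of \citet{pan2026} is the only earlier proof of their theorem that we know. We keep three of its ideas: cancelling offsets through reversed orders, seeking pairs with a small gap along $u$ and a large transverse gap, and passing through a net. Shifted intervals also appear in their large-$n\eps$ regime. Our changes are to treat occupancy directly in the plane and to index comparisons by the direction of tilt alone. For purely linear scores, \citet{nguyen2011} observed in simulations that mean squared error decays like $n^{-4}$. \citet{bodini2026} studies the cells cut by pairwise differences of random points in connection with active ranking. That analysis also separates heights from transverse components, and uses pairs whose transverse differences fall in prescribed caps.

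\paragraph{Occupancy, coverage, and compression.}
Our collision event is a birthday problem with two types \citep{wendl2003}. Poissonization, with a factor of two lost for monotone events, is a textbook device \citep[Chapter~5]{mitzenmacher2005}. \citet{powell2016} control consistency polytopes for noisy linear measurements through coverage of the sphere, using both nets and a sharper coverage bound. The union bound over extreme rays in Appendix~\ref{app:sharp} is the sample-compression argument of \citet{littlestone1986}, which is also used for random convex programs \citep{calafiore2006}.

\section{Discussion and Limitations}

The proof of Theorem~\ref{thm:main} uses two properties of the scaled queries: their norm is $\sqrt d$, and their planar marginals have density bounded below on a fixed square. The constants are not optimized, and the constant in Theorem~\ref{thm:sharp} is much larger than that in Theorem~\ref{thm:main}. As in the original theorem, $u$ is fixed before the queries are drawn. The lower bounds of \citet{pan2026}, including their multi-round barrier under unbounded curvature, are separate results that we do not reprove.

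\section{Conclusion}

The square-root advantage of rankings over signs is a birthday effect. One occupancy estimate proves whole-cell localization for all sample sizes and all candidate angles, and counting extreme rays makes the rate optimal up to constants.

\clearpage
\appendix

\section{Proof of Whole-Cell Localization}\label{app:main}

\subsection{Forced comparisons}\label{app:forced}

\begin{proof}[Proof of Proposition~\ref{prop:forced}]
The offsets $z_i=E(x_i)/\norm g$ show that $u\in\cC$. Adding the inequalities that $\cC$ imposes for $(i,\sigma)\preceq(j,\zeta)$ and $(j,-\zeta)\preceq(i,-\sigma)$ cancels $z$, so $\cC\subseteq\cC_{\rm rev}$. If $u^\top(W_j-W_i)>\tau$, then $g^\top(x_j-x_i)>|E(x_j)-E(x_i)|$. Hence $f(x_i)<f(x_j)$ and $f(-x_j)<f(-x_i)$, and $\cC_{\rm rev}$ requires $v^\top x_i\le v^\top x_j$.
\end{proof}

\subsection{A birthday bound in the plane}

Put $Z_i=\sqrt d\,W_i$.

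\begin{lemma}[Box collision]\label{lem:box}
Fix a unit vector $w\perp u$ and an integer $K\ge2$, and let $m=n/250$. Except with probability at most $2\exp\bigl(-\frac{m^2}{2(K+m)}\bigr)$, some difference $D=Z_j-Z_i$ with $i,j\le n$ satisfies
\begin{equation}\label{eq:witness}
1/K<u^\top D<3/K,\qquad w^\top D\le-1.
\end{equation}
\end{lemma}

\begin{proof}
The projection of $W_i$ onto a plane is rotationally symmetric, and its squared length has the $\mathrm{Beta}(1,\frac{d-2}2)$ law. So on the square $[-1,1]^2$, the point $P_i=(u^\top Z_i,w^\top Z_i)$ has density
\begin{equation}\label{eq:density}
\frac{d-2}{2\pi d}\Bigl(1-\frac{s^2+t^2}d\Bigr)^{(d-4)/2}
\ge\frac1{6\pi}\Bigl(1-\frac2d\Bigr)^{(d-2)/2}
\ge\frac1{6\pi e}>\frac1{52}.
\end{equation}
For $k=1,\ldots,K$, define
\[
A_k=\Bigl[\frac{k-3}K,\frac{k-2}K\Bigr)\times\Bigl[\frac12,1\Bigr],\qquad
B_k=\Bigl[\frac{k-1}K,\frac kK\Bigr)\times\Bigl[-1,-\frac12\Bigr].
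\]
These $2K$ boxes are disjoint and lie in the square, and each has probability at least $1/(104K)$. A \emph{collision}, meaning $P_i\in A_k$ and $P_j\in B_k$ for some $i,j,k$, gives \eqref{eq:witness}.

Extend the sample to an infinite independent sequence, and let $N$ be an independent Poisson variable of mean $n/2$. Adding points cannot destroy a collision, and $\Prob(N\le n)\ge1/2$ by Markov's inequality. Therefore
\begin{equation}\label{eq:poisson}
\Prob(\text{no collision among }P_1,\ldots,P_n)\le2\,\Prob(\text{no collision among }P_1,\ldots,P_N).
\end{equation}
The numbers of $P_1,\ldots,P_N$ in the boxes are independent Poisson variables, with means at least $n/(208K)\ge\lambda:=m/K$. The probability on the right is thus at most
\[
\bigl(1-(1-e^{-\lambda})^2\bigr)^K
=\bigl(e^{-\lambda}(2-e^{-\lambda})\bigr)^K
\le\bigl(e^{-\lambda}(1+\lambda)\bigr)^K
\le\exp\Bigl(-\frac{m^2}{2(K+m)}\Bigr).
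\]
The last step uses $\lambda-\log(1+\lambda)=\int_0^\lambda\frac{t}{1+t}\,dt\ge\frac{\lambda^2}{2(1+\lambda)}$.
\end{proof}

\subsection{From one plane to the whole cell}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lceil6/\eps\rceil\le7/\eps$. By \eqref{eq:count}, $m=n/250\ge4L+4\sqrt{L/\eps}$, so
\[
m^2\ge4Lm+16L/\eps\ge2L(K+m).
\]
The failure probability in Lemma~\ref{lem:box} is therefore at most $2e^{-L}$.

By the usual volume bound, the unit sphere of $u^\perp$ has a $1/(4\sqrt d)$-net with at most $(1+8\sqrt d)^{d-1}$ points. Except with probability $2(9\sqrt d)^{d-1}e^{-L}\le\delta$, every net point has a difference satisfying \eqref{eq:witness}. Assume this event. Every difference has norm at most $2\sqrt d$, so for \emph{every} unit $w\perp u$, some $D=Z_j-Z_i$ satisfies
\begin{equation}\label{eq:uniform}
1/K<u^\top D<3/K,\qquad w^\top D\le-1/2.
\end{equation}

Let $v\in\cC_{\rm rev}$. Write $v=\cos\theta\,u+\sin\theta\,w$ with $\theta\in[0,\pi]$ and unit $w\perp u$, and take $D$ from \eqref{eq:uniform}. Since $u^\top D>1/K\ge\sqrt d\,\tau$, Proposition~\ref{prop:forced} gives
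\[
0\le v^\top D\le\cos\theta\;u^\top D-\tfrac12\sin\theta.
\]
The right side is negative on $[\pi/2,\pi]$. Hence $\theta<\pi/2$ and $\theta\le\tan\theta\le2u^\top D<6/K\le\eps$. The other inclusions are in Proposition~\ref{prop:forced}.
\end{proof}

\section{Removing the Logarithm}\label{app:sharp}

Here we select pairs using only their \emph{heights} $u^\top Z_i$, so that one selection serves all directions $w$. The height has density
\[
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Bigl(1-\frac{s^2}d\Bigr)^{(d-3)/2}\le1,\qquad |s|<\sqrt d,
\]
where the bound follows from $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$. We also use a standard fact about cones \citep[Chapter~8]{schrijver1986}. If finitely many vectors $D_k$ span $\R^d$, then $\{v:v^\top D_k\ge0\text{ for all }k\}$ is generated by its extreme rays, and each extreme ray is orthogonal to $d-1$ linearly independent $D_k$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
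Put $h=\eps/7\ge\sqrt d\,\tau$. Call a sample \emph{good} if, for every unit $v\notin\cB(u,\eps)$, some $D=Z_j-Z_i$ has $u^\top D>h$ and $v^\top D<0$. By Proposition~\ref{prop:forced}, it suffices that $Z_1,\ldots,Z_n$ be good. Goodness survives the addition of points. As in \eqref{eq:poisson}, we may pass to a Poisson sample of mean size $n/2$ at the cost of a factor of two.

\emph{Selecting pairs.}
Color each point red or blue by an independent fair coin. Let $M=\lceil n+1/h\rceil\le n+8/\eps$. For $k=1,\ldots,M$, form two classes: the blue points with height in $J_k=[\frac{k-1}M,\frac kM)$, and the red points with height in $J_k-2h$. These $2M$ classes are disjoint, so their sizes are independent Poisson variables. By \eqref{eq:density}, each mean is at least $n/(104M)$, a number below one. Let $H$ count the indices $k$ for which both classes are nonempty. It is a sum of independent indicators, and $1-e^{-t}\ge t/2$ on $[0,1]$ gives
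\begin{equation}\label{eq:mean}
\E H\ge\frac{n^2}{208^2M}.
\end{equation}
For each such $k$, let $D_k$ be the first point of its blue class minus the first point of its red class. Since $1/M\le h$, we have $h<u^\top D_k<3h$.

\emph{Excluding a fixed candidate.}
Condition on the sample size and on the class, if any, of each point. The selected points are then independent, each uniform on its band of the sphere of radius $\sqrt d$. In particular, the $D_k$ are independent. Fix $v=\cos\theta\,u+\sin\theta\,w$ with $\eps<\theta\le\pi$ and unit $w\perp u$. Each band has probability at most $1/M$. By \eqref{eq:density}, the red point has $w$-coordinate at least $1/2$ with conditional probability at least $1/104$. The same bound holds for the blue point to have $w$-coordinate at most $-1/2$. When both occur, $v^\top D_k\le\cos\theta\;u^\top D_k-\sin\theta<0$, because $0<u^\top D_k<\eps<\theta$. Thus, conditionally,
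\begin{equation}\label{eq:exclude}
\Prob(v^\top D_k<0)\ge p:=104^{-2}.
\end{equation}

\emph{Counting extreme rays.}
Suppose $H\ge d$. Each $D_k$ avoids any fixed hyperplane almost surely, so almost surely any $d$ of them are linearly independent. If the sample is not good, the cone $\{v:v^\top D_k\ge0\text{ for all }k\}$ contains a unit vector outside $\cB(u,\eps)$. The cone over $\cB(u,\eps)$ is convex, so some extreme ray also lies outside it. This ray is generated by one of the two unit normals to some $d-1$ of the $D_k$, and it satisfies the other $H-d+1$ constraints. For a fixed choice of $d-1$ indices, the normals are independent of those other constraints. By \eqref{eq:exclude}, the conditional failure probability is at most
\[
2\binom H{d-1}(1-p)^{H-d+1}\le2\,(2/p)^{d-1}(1-p/2)^H.
\]
The inequality keeps one term in the binomial expansion of $(p/2+(1-p))^H$. When $H<d$ the right side exceeds one, so it is a valid bound for every $H$.

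Independence of the indicators gives $\E(1-p/2)^H\le e^{-p\,\E H/2}$. By \eqref{eq:mean}, the original sample fails to be good with probability at most
\[
4\,(2/p)^{d-1}\exp\Bigl(-\frac p{2\cdot208^2}\cdot\frac{n^2}{n+8/\eps}\Bigr).
\]
For $C\ge8$, the assumption on $n$ gives $n^2\ge CL_0n+C^2L_0/\eps\ge CL_0(n+8/\eps)$. The bound is therefore at most $\delta$ for a large enough absolute $C$.
\end{proof}

\section{Bounded Odd Errors}\label{app:robust}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
The true scores show that $u\in\cC_\rho$. Assume the event on which \eqref{eq:uniform} holds for every $w$. It depends only on $u$ and the queries, and has probability at least $1-\delta$. For $v=\cos\theta\,u+\sin\theta\,w\in\cC_\rho$, take the corresponding $D=Z_j-Z_i$. Since $u^\top D>1/K\ge\sqrt d\,(\tilde\tau+2\rho)$, the oracle ranks $(i,+)$ below $(j,+)$ and $(j,-)$ below $(i,-)$. Adding the two candidate inequalities gives $v^\top D\ge\sqrt d\,(b_i-b_j)\ge-2\rho\sqrt d>-u^\top D$. Hence
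\[
0<(u+v)^\top D\le(1+\cos\theta)\,u^\top D-\tfrac12\sin\theta.
\]
It follows that $\theta<\pi$ and $\theta/2\le\tan(\theta/2)<2u^\top D<\eps$.
\end{proof}

\end{document}
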